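\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,stmaryrd}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bbf}{\boldsymbol{f}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
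\newcommand{\es}{\varepsilon_{\sigma}}
\newcommand{\cu}{\mathop{\mathbf{curl}}\nolimits}
\newcommand{\di}{\mathop{\mathrm{div}}\nolimits}
\newcommand{\re}{\mathop{\mathrm{Re}}\nolimits}
\newcommand{\im}{\mathop{\mathrm{Im}}\nolimits}
\newcommand{\jump}[1]{\llbracket #1 \rrbracket}

\title{A short proof of the error estimates for a bilinear\\
optimal control problem of Maxwell's equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the error analysis of Fuica, Lepe, and Venegas for an optimal control problem in which finitely many box-constrained parameters multiply a coefficient of the time-harmonic Maxwell's equations, discretized with lowest order N\'ed\'elec elements. We give a short proof of their a priori estimate for discrete local solutions that converge to a solution satisfying the second-order sufficient condition. As in their work, the coefficients are piecewise Lipschitz and the source lies in $\mathbf{H}(\mathrm{div})$. The proof uses no adjoint equation: the discrete cost functionals are smooth uniformly in the mesh, so their gradients converge at every rate below that of their values. This also removes their hypothesis on the approximation of the adjoint variable from the estimates for the control and the state. For elementwise $\mathbf{H}^1$ data and a discrete control close to the continuous one, we also give a short proof of their reliability theorem.
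\end{abstract}

\noindent\textbf{Key words.} optimal control, time-harmonic Maxwell's equations, edge elements, error estimates, Landau--Kolmogorov inequality.

\smallskip
\noindent\textbf{AMS subject classifications.} 35Q60, 49M25, 65N15, 65N30.

\section{Introduction}

The purpose of this note is to simplify the proofs of the error estimates obtained by Fuica, Lepe, and Venegas \cite{FLV} for the following problem. Let $\Omega\subset\R^3$ be a bounded, simply connected Lipschitz polyhedron with boundary $\Gamma$, partitioned into subdomains $\Omega_1,\dots,\Omega_\ell$. Given $\alpha,\omega>0$ and $\bbf,\by_\Omega,\bE_\Omega\in\mathbf{L}^2(\Omega;\mathbb{C})$, minimize
\begin{equation}\label{eq:cost}
\mathcal{J}(\by,\uu):=\frac12\|\by-\by_\Omega\|_\Omega^2+\frac12\|\cu\by-\bE_\Omega\|_\Omega^2+\frac\alpha2|\uu|^2
\end{equation}
subject to
\begin{equation}\label{eq:state}
\cu\mu^{-1}\cu\by-\omega^2(\es\cdot\uu)\by=\bbf\ \text{ in }\Omega,\qquad \by\times\bn=\mathbf{0}\ \text{ on }\Gamma,
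\end{equation}
and
\begin{equation}\label{eq:box}
\uu\in U_{ad}:=\prod_{k=1}^\ell[a_k,b_k],\qquad 0<a_k<b_k.
\end{equation}
Here $\es:=\varepsilon+i\sigma/\omega$, the real functions $\mu,\varepsilon,\sigma\in\mathrm{L}^\infty(\Omega)$ are bounded below by positive constants, and $\es\cdot\uu$ is the function equal to $\uu_k\es$ on $\Omega_k$.

Edge element approximations of coefficient control problems were studied in \cite{Yousept} for the eddy current equations; see \cite{OQS} for recent work on bilinear control of elliptic equations. Such problems are not convex. The usual way to obtain rates is to combine a second-order condition with the continuous and discrete variational inequalities; see \cite{CT} for a general theorem and \cite{Jork} for a treatment based on growth conditions. This reduces the matter to estimating $\nabla j-\nabla j_h$, where $j$ and $j_h$ are the continuous and discrete reduced costs.

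Regarding problem \eqref{eq:cost}--\eqref{eq:box}, the a priori estimate \cite[Theorem 5.6]{FLV} reads
\begin{equation}\label{eq:FLV}
|\uu^*-\uu_h^*|\lesssim h^{\min\{s,\mathfrak{s}\}}\qquad\forall s\in[0,\mathfrak{t}).
\end{equation}
It concerns discrete local solutions $\uu_h^*$ converging to a solution $\uu^*$ that satisfies the second-order sufficient condition, for piecewise Lipschitz coefficients and $\bbf\in\mathbf{H}(\mathrm{div},\Omega)$. The exponent $\mathfrak{t}$ comes from the error estimate for the state equation \cite{Ciarlet}, while $\mathfrak{s}$ is an \emph{assumed} rate for the approximation of the adjoint variable. The proof goes through adjoint representations of $j'$, $j_h'$, and $j''$, a Lipschitz estimate for $j''$, error estimates for auxiliary adjoint problems, and the identification of the strongly active constraints on fine meshes.

In contrast to \cite{FLV}, we estimate only the \emph{values} of $j-j_h$, which are $O(h^r)$ for every $r<\mathfrak{t}$. Combined with quadratic growth alone, this would give the rate $r/2$. However, the derivatives of $j-j_h$ of each order along the coordinate axes are bounded uniformly in $h$ (Lemma~\ref{lem:smooth}). Taylor's formula then shows that $\nabla(j-j_h)=O(h^s)$ for every $s<r$ (Lemma~\ref{lem:gradient}), and nothing is lost, because the range of exponents in \eqref{eq:FLV} is open. A growth inequality valid in all feasible directions (Lemma~\ref{lem:growth}) finishes the proof. None of the steps listed in the previous paragraph is needed, and we obtain \eqref{eq:FLV} with $h^s$ on the right and without the hypothesis on the adjoint variable (Theorem~\ref{thm:apriori}).

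The ingredients are classical. Derivative bounds as in Lemma~\ref{lem:smooth} are standard for equations with affine parameters \cite{CDS}, Lemma~\ref{lem:gradient} is an inequality of Landau--Kolmogorov type \cite[Chapter 2]{DL}, and Lemma~\ref{lem:growth} is proved by the usual compactness argument for second-order conditions \cite{BS}. Our contribution is to use them in place of the adjoint error analysis. The only nonelementary input to Theorem~\ref{thm:apriori} is the estimate of \cite{Ciarlet} for the linear state equation, on which \cite{FLV} also rests.

We also recover the estimate for the adjoint variable \cite[Corollary 5.7]{FLV} and the reliability theorem \cite[Theorem 5.10]{FLV}. For the latter we keep the strategy of \cite{FLV}, based on Sch\"oberl's decomposition \cite{Schoeberl}, and shorten it by working with residuals, in the spirit of \cite{KRS}. The efficiency analysis of \cite{FLV} is not revisited.

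The note is arranged as follows. Section~\ref{sec:notation} fixes notation. Section~\ref{sec:state} treats the state equation and section~\ref{sec:ocp} the optimality conditions. The error estimates are proved in section~\ref{sec:fem}.

\section{Notation and preliminaries}\label{sec:notation}

We write $\|\cdot\|_G$ for the $\mathrm{L}^2(G)$ norm, $|\cdot|$ for the Euclidean norm, and $\partial_k$ for $\partial/\partial\uu_k$. The dot product of complex vectors involves no conjugation. We set $\V:=\mathbf{H}_0(\cu,\Omega)$, with $\|\bw\|_\V^2:=\|\bw\|_\Omega^2+\|\cu\bw\|_\Omega^2$, and denote by $\V'$ the space of continuous complex-linear functionals on $\V$. The space $P\mathrm{W}^{1,\infty}(\Omega)$ consists of the functions that belong to $\mathrm{W}^{1,\infty}(\Omega_k;\mathbb{C})$ for every $k$.

Let $\{\T_h\}_{h>0}$ be a shape regular family of conforming tetrahedral meshes of $\Omega$, each element of which lies in one subdomain. Let $h_T$ be the diameter of $T$, $h$ the largest $h_T$, and $\V_h\subset\V$ the lowest order N\'ed\'elec space on $\T_h$. To treat the continuous and discrete problems together we put $\V_0:=\V$. The index $h=0$ is usually omitted.

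Constants hidden in $\lesssim$ are independent of $h$ and uniform for controls ranging over $U_{ad}$. They may depend on the data, the shape regularity, the exponents and orders of differentiation involved, and the constants $c$ and $\nu$ introduced below.

\section{The state equation}\label{sec:state}

\subsection{The model problem}

Define $F\in\V'$ and $A(\uu),B_k:\V\to\V'$ by
\begin{gather*}
\langle F,\bw\rangle:=\int_\Omega\bbf\cdot\bw,\qquad
\langle B_k\bz,\bw\rangle:=\omega^2\int_{\Omega_k}\es\,\bz\cdot\bw,\\
\langle A(\uu)\bz,\bw\rangle:=\int_\Omega\mu^{-1}\cu\bz\cdot\cu\bw-\sum_{k=1}^\ell\uu_k\langle B_k\bz,\bw\rangle.
\end{gather*}
The last two forms are bilinear and symmetric. For $h\ge0$ and $G\in\V'$, consider the problem: Find $\bz\in\V_h$ such that
\begin{equation}\label{eq:model}
\langle A(\uu)\bz,\bw\rangle=\langle G,\bw\rangle\qquad\forall\bw\in\V_h.
\end{equation}
Since $\V_h$ is invariant under conjugation, this is equivalent to the sesquilinear formulation of \cite{FLV}.

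\begin{lemma}[uniform smoothness]\label{lem:smooth}
For $h\ge0$ and $\uu\in(0,\infty)^\ell$, problem \eqref{eq:model} has a unique solution $\bz=:R_h(\uu)G$. The map $\uu\mapsto R_h(\uu)\in\mathcal{L}(\V',\V)$ is of class $C^\infty$, and for all $k$ and $m\ge0$,
\begin{equation}\label{eq:derivatives}
\partial_k^mR_h=m!\,(R_hB_k)^mR_h,\qquad \max_{U_{ad}}\|\partial_k^mR_h\|\lesssim1.
\end{equation}
In particular, $R_h$ is bounded and Lipschitz on $U_{ad}$, uniformly in $h$.
\end{lemma}

\begin{proof}
For $\bw\in\V$, the number $\zeta:=\langle A(\uu)\bw,\overline{\bw}\rangle$ satisfies
\[
\omega\int_\Omega(\sigma\cdot\uu)|\bw|^2=-\im\zeta,\qquad
\int_\Omega\mu^{-1}|\cu\bw|^2=\re\zeta+\omega^2\int_\Omega(\varepsilon\cdot\uu)|\bw|^2.
\]
Hence $\|\bw\|_\V^2\lesssim|\zeta|$, uniformly for $\uu$ in compact subsets of $(0,\infty)^\ell$. By the Lax--Milgram lemma, $R_h(\uu)$ exists and is bounded uniformly in $h$ and $\uu\in U_{ad}$. The operator $\V_h\to\V_h'$ induced by $A(\uu)$ is affine in $\uu$, so its inverse is smooth, and the rule for differentiating an inverse gives $\partial_kR_h=R_hB_kR_h$. Induction yields the formula in \eqref{eq:derivatives}, and the bound follows from it.
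\end{proof}

The continuous and discrete states associated with $\uu$ are $\cS_h\uu:=R_h(\uu)F$, $h\ge0$.

\subsection{A priori error estimate for the model problem}

As in \cite{FLV}, the a priori analysis is carried out under the assumption
\begin{equation}\label{eq:regularity}
\bbf\in\mathbf{H}(\mathrm{div},\Omega),\qquad \mu,\es\in P\mathrm{W}^{1,\infty}(\Omega).
\end{equation}
We quote the following result of Ciarlet \cite[Theorem 6.15]{Ciarlet}.

\begin{theorem}[error estimate for the state]\label{thm:ciarlet}
If \eqref{eq:regularity} holds, there is $\mathfrak{t}\in(0,\frac12)$ such that, for every $r\in[0,\mathfrak{t})$,
\[
\|\cS\uu-\cS_h\uu\|_\V\lesssim h^r\|\bbf\|_{\mathbf{H}(\mathrm{div},\Omega)}\qquad\forall\uu\in U_{ad}.
\]
\end{theorem}

In \cite{Ciarlet}, the dependence of the exponent and of the constant on the coefficients is expressed through bounds on the latter. By \eqref{eq:box}, the coefficient $\es\cdot\uu$ satisfies such bounds uniformly in $\uu\in U_{ad}$, which gives the uniformity stated above. The same uniform version is used in \cite{FLV}, where it is applied at the mesh-dependent control $\uu_h^*$.

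\section{The optimal control problem}\label{sec:ocp}

For $h\ge0$, let $j_h(\uu):=\mathcal{J}(\cS_h\uu,\uu)$. Problem \eqref{eq:cost}--\eqref{eq:box} consists in minimizing $j=j_0$ over $U_{ad}$. Since $\mathcal{J}$ is a continuous quadratic functional, Lemma~\ref{lem:smooth} and Leibniz' rule show that $j_h$ is of class $C^\infty$ and that
\begin{equation}\label{eq:jsmooth}
\max_{U_{ad}}|\partial_k^mj_h|\lesssim1\qquad\text{for all $k$ and $m$, uniformly in $h\ge0$.}
\end{equation}

A local solution $\uu^*$ satisfies the first-order condition
\begin{equation}\label{eq:first}
j'(\uu^*)(\uu-\uu^*)\ge0\qquad\forall\uu\in U_{ad}.
\end{equation}
For $\tau\ge0$, let $\mathbf{C}^\tau$ be the cone of all $\vv\in\R^\ell$ such that, for every $k$,
\[
\vv_k\ge0\ \text{ if }\uu^*_k=a_k,\qquad \vv_k\le0\ \text{ if }\uu_k^*=b_k,\qquad \vv_k=0\ \text{ if }|\partial_kj(\uu^*)|>\tau.
\]
The second-order sufficient condition is
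\begin{equation}\label{eq:second}
j''(\uu^*)\vv^2>0\qquad\forall\vv\in\mathbf{C}^0\setminus\{\mathbf{0}\}.
\end{equation}
The error estimates of \cite{FLV} are stated under the condition
\begin{equation}\label{eq:secondtau}
\exists\,\tau,\nu>0:\qquad j''(\uu^*)\vv^2\ge\nu|\vv|^2\quad\forall\vv\in\mathbf{C}^\tau,
\end{equation}
which implies \eqref{eq:second} because $\mathbf{C}^0\subset\mathbf{C}^\tau$.

\begin{lemma}[growth of the derivative]\label{lem:growth}
If $\uu^*\in U_{ad}$ satisfies \eqref{eq:first} and \eqref{eq:second}, there are $c,\delta>0$ such that
\begin{equation}\label{eq:growth}
j'(\uu)(\uu-\uu^*)\ge c\,|\uu-\uu^*|^2\qquad\forall\uu\in U_{ad}\text{ with }|\uu-\uu^*|\le\delta.
\end{equation}
\end{lemma}

\begin{proof}
Otherwise there are points $\uu^n=\uu^*+\rho_n\vv^n\in U_{ad}$ with $\rho_n\downarrow0$, $|\vv^n|=1$, and $j'(\uu^n)\vv^n<\rho_n/n$. We may assume that $\vv^n\to\vv$. Expanding $j'$ at $\uu^*$ gives
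\[
\sum_{k=1}^\ell\partial_kj(\uu^*)\vv^n_k+\rho_n\,j''(\uu^*)\vv^2\le o(\rho_n).
\]
Each term of the sum is nonnegative, by \eqref{eq:first} applied to one coordinate at a time. Dropping the sum and dividing by $\rho_n$, we find $j''(\uu^*)\vv^2\le0$. Letting $n\to\infty$ without dividing, we find $\partial_kj(\uu^*)\vv_k=0$ for all $k$. As $\vv$ inherits the sign conditions from $\vv^n$, it is a unit vector in $\mathbf{C}^0$. This contradicts \eqref{eq:second}.
\end{proof}

\section{Finite element approximation}\label{sec:fem}

The discrete problem consists in minimizing $j_h$ over $U_{ad}$. A discrete local solution $\uu_h^*$ satisfies $j_h'(\uu_h^*)(\uu_h^*-\uu^*)\le0$. Thus, whenever the inequality in \eqref{eq:growth} holds at $\uu=\uu_h^*$, we have $c|\uu_h^*-\uu^*|^2\le(j-j_h)'(\uu_h^*)(\uu_h^*-\uu^*)$, and therefore
\begin{equation}\label{eq:key}
c\,|\uu^*-\uu_h^*|\le|\nabla(j-j_h)(\uu_h^*)|.
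\end{equation}
We write $\by^*:=\cS\uu^*$ and $\by_h^*:=\cS_h\uu_h^*$.

\subsection{Convergence of the discretization}

The next lemma takes the place of the error analysis for the adjoint equation.

\begin{lemma}[from values to gradients]\label{lem:gradient}
Let $0\le s<r$. If $\max_{U_{ad}}|j-j_h|\lesssim h^r$ for $h\le1$, then $\max_{U_{ad}}|\nabla(j-j_h)|\lesssim h^s$ for $h\le1$.
\end{lemma}

\begin{proof}
Fix an integer $m\ge1$ with $m(r-s)\ge s$, and set $t:=\frac12h^{r-s}\min_k(b_k-a_k)$. Given $\uu\in U_{ad}$ and a coordinate vector $\mathbf{e}_k$, one of the points $\uu\pm t\mathbf{e}_k$ lies in $U_{ad}$. With that sign, let
\[
\phi(x):=(j-j_h)(\uu\pm xt\mathbf{e}_k),\qquad x\in[0,1],
\]
and let $Q$ be the Taylor polynomial of $\phi$ of degree $m$ at $0$. By \eqref{eq:jsmooth}, $|\phi-Q|\lesssim t^{m+1}$ on $[0,1]$. All norms on the polynomials of degree at most $m$ are equivalent, so
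\[
t\,|\partial_k(j-j_h)(\uu)|=|Q'(0)|\lesssim\max_{[0,1]}|Q|\lesssim h^r+t^{m+1}.
\]
Division by $t$ gives $|\partial_k(j-j_h)(\uu)|\lesssim h^s+h^{m(r-s)}\lesssim h^s$.
\end{proof}

\subsection{A priori error estimates}

We can now prove the main result, which contains \cite[Theorem 5.6]{FLV}.

\begin{theorem}[a priori error estimate]\label{thm:apriori}
Assume \eqref{eq:regularity}. Let $\uu^*\in U_{ad}$ satisfy \eqref{eq:first} and \eqref{eq:second}, and let $\uu_h^*$ be discrete local solutions with $\uu_h^*\to\uu^*$ as $h\downarrow0$. Then there is $h_\dagger>0$ such that, for every $s\in[0,\mathfrak{t})$,
\[
|\uu^*-\uu_h^*|+\|\by^*-\by_h^*\|_\V\lesssim h^s\qquad\forall h<h_\dagger.
\]
\end{theorem}

\begin{proof}
Choose $h_\dagger\le1$ such that $|\uu_h^*-\uu^*|\le\delta$ for $h<h_\dagger$, and fix $r\in(s,\mathfrak{t})$. The states are uniformly bounded and $\mathcal{J}$ is Lipschitz on bounded sets, so Theorem~\ref{thm:ciarlet} gives
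\[
|j(\uu)-j_h(\uu)|\lesssim\|\cS\uu-\cS_h\uu\|_\V\lesssim h^r\qquad\forall\uu\in U_{ad}.
\]
Lemma~\ref{lem:gradient} and \eqref{eq:key} yield $|\uu^*-\uu_h^*|\lesssim h^s$. Finally, $\cS_h$ is Lipschitz uniformly in $h$, whence $\|\by^*-\by_h^*\|_\V\lesssim\|\cS\uu^*-\cS_h\uu^*\|_\V+|\uu^*-\uu_h^*|\lesssim h^s$.
\end{proof}

The remaining results involve the adjoint variable, which we introduce only now. For $\by\in\V$, define $L(\by)\in\V'$ by
\[
\langle L(\by),\bw\rangle:=\int_\Omega\overline{(\by-\by_\Omega)}\cdot\bw+\int_\Omega\overline{(\cu\by-\bE_\Omega)}\cdot\cu\bw.
\]
The map $L$ is Lipschitz. The continuous and discrete adjoint states are $\cP_h\uu:=R_h(\uu)L(\cS_h\uu)$, $h\ge0$, and we write $\bp^*:=\cP\uu^*$ and $\bp_h^*:=\cP_h\uu_h^*$. They are uniformly bounded in $\V$. By \eqref{eq:derivatives} and the symmetry of $A(\uu)$,
\begin{equation}\label{eq:gradj}
\partial_kj_h(\uu)-\alpha\uu_k=\re\langle L(\cS_h\uu),R_h(\uu)B_k\cS_h\uu\rangle=\re\langle B_k\cS_h\uu,\cP_h\uu\rangle.
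\end{equation}
In particular, $\partial_kj(\uu^*)$ is the quantity $\bar{\mathfrak{d}}_k$ used in \cite{FLV} to define the cones of section~\ref{sec:ocp}.

\begin{corollary}[error estimate for the adjoint state]\label{cor:adjoint}
In the setting of Theorem~\ref{thm:apriori}, let $\mathsf{p}_h:=R_h(\uu^*)L(\by^*)$ be the Galerkin approximation of $\bp^*$. Then
\[
\|\bp^*-\bp_h^*\|_\V\lesssim h^s+\|\bp^*-\mathsf{p}_h\|_\V\qquad\forall h<h_\dagger.
\]
\end{corollary}

\begin{proof}
We have $\mathsf{p}_h-\bp_h^*=R_h(\uu^*)L(\by^*)-R_h(\uu_h^*)L(\by_h^*)$. Since $R_h$ and $L$ are Lipschitz, its norm is $\lesssim|\uu^*-\uu_h^*|+\|\by^*-\by_h^*\|_\V\lesssim h^s$.
\end{proof}

Assumptions (5.8) and (5.16) of \cite{FLV} give $\|\bp^*-\mathsf{p}_h\|_\Omega\lesssim h^{\mathfrak{s}}$ and $\|\cu(\bp^*-\mathsf{p}_h)\|_\Omega\lesssim h^{\tilde{\mathfrak{s}}}$. Under them the total error is therefore $O(h^{\min\{s,\mathfrak{s},\tilde{\mathfrak{s}}\}})$, which is \cite[Corollary 5.7]{FLV}.

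\begin{remark}[higher order for the control]
In the setting of Theorem~\ref{thm:apriori}, suppose also that $\operatorname{dist}_\V(\cP\uu,\V_h)\lesssim h^\kappa$ for some $\kappa>0$, uniformly in $\uu\in U_{ad}$. With $\bz:=\cS_h\uu-\cS\uu$, symmetry and Galerkin orthogonality give
\[
j_h(\uu)-j(\uu)=\re\langle A(\uu)\bz,\cP\uu-\bw_h\rangle+\tfrac12\|\bz\|_\V^2\qquad\forall\bw_h\in\V_h.
\]
Thus $|j-j_h|\lesssim h^{r+\min\{r,\kappa\}}$ for all $r\in[0,\mathfrak{t})$. By Lemma~\ref{lem:gradient} and \eqref{eq:key}, $|\uu^*-\uu_h^*|\lesssim h^s$ for every $s<\mathfrak{t}+\min\{\mathfrak{t},\kappa\}$. Higher rates for finitely many parameters are known in elliptic problems; see \cite{RV,BIP}.
\end{remark}

\subsection{A posteriori error estimates}

In this section $h$ is only a label for the mesh. For fields $\bg,\bq$ that belong to $\mathbf{H}^1(T;\mathbb{C})$ on each element, define
\[
\cE(\bg,\bq)^2:=\sum_{T\in\T_h}\Big(h_T^2\|\di\bg\|_T^2+h_T^2\|\bg+\cu\bq\|_T^2
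+\frac{h_T}{2}\sum_{S}\big(\|\jump{\bg\cdot\bn}\|_S^2+\|\jump{\bq\times\bn}\|_S^2\big)\Big).
\]
Here $S$ runs over the faces of $T$ not contained in $\Gamma$, and $\jump{\cdot}$ is the sum of the two traces on $S$, each taken with the outward normal of its element.

We use the following consequence of \cite[Theorem 1]{Schoeberl}: every $\bw\in\V$ can be written as $\bw=\bw_h+\nabla\varphi+\bPsi$, with $\bw_h\in\V_h$, $\varphi\in\mathrm{H}_0^1(\Omega)$, $\bPsi\in\mathbf{H}_0^1(\Omega)$, and
\begin{equation}\label{eq:schoeberl}
\sum_{T\in\T_h}\big(h_T^{-2}\|\varphi\|_T^2+\|\nabla\varphi\|_T^2+h_T^{-2}\|\bPsi\|_T^2+\|\nabla\bPsi\|_T^2\big)\lesssim\|\bw\|_\V^2.
\end{equation}

\begin{lemma}[residual bound]\label{lem:residual}
Let $\bg,\bq$ be as above. If the functional $\langle G,\bw\rangle:=\int_\Omega(\bg\cdot\bw+\bq\cdot\cu\bw)$ vanishes on $\V_h$, then $\|G\|_{\V'}\lesssim\cE(\bg,\bq)$.
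\end{lemma}

\begin{proof}
Decompose $\bw$ as above and integrate by parts on each element:
\[
\langle G,\bw\rangle=\sum_{T}\int_T\big((\bg+\cu\bq)\cdot\bPsi-\varphi\di\bg\big)
+\sum_{S\not\subset\Gamma}\int_S\big(\jump{\bg\cdot\bn}\varphi+\jump{\bq\times\bn}\cdot\bPsi\big).
\]
Now apply the Cauchy--Schwarz inequality, the trace inequality $h_T^{-1}\|\varphi\|_S^2\lesssim h_T^{-2}\|\varphi\|_T^2+\|\nabla\varphi\|_T^2$ and its analogue for $\bPsi$, and \eqref{eq:schoeberl}.
\end{proof}

The estimator of \cite{FLV} is $\cE_{ocp}^2:=\cE(\bg_{st},\bq_{st})^2+\cE(\bg_{adj},\bq_{adj})^2$, where
\begin{align*}
\bg_{st}&:=\bbf+\omega^2(\es\cdot\uu_h^*)\by_h^*, & \bq_{st}&:=-\mu^{-1}\cu\by_h^*,\\
\bg_{adj}&:=\overline{\by_h^*-\by_\Omega}+\omega^2(\es\cdot\uu_h^*)\bp_h^*, & \bq_{adj}&:=\overline{\cu\by_h^*-\bE_\Omega}-\mu^{-1}\cu\bp_h^*.
\end{align*}
Let $C_L>0$ be a Lipschitz constant of $j''$ on $U_{ad}$, that is, $|(j''(\uu)-j''(\tilde\uu))\vv^2|\le C_L|\uu-\tilde\uu||\vv|^2$. It exists because $j$ is smooth. Case (ii) of the next theorem is \cite[Theorem 5.10]{FLV}.

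\begin{theorem}[global reliability]\label{thm:reliability}
Let $\mu,\es\in P\mathrm{W}^{1,\infty}(\Omega)$, and let $\bbf,\by_\Omega,\bE_\Omega$ belong to $\mathbf{H}^1(T;\mathbb{C})$ for all $T\in\T_h$, so that $\cE_{ocp}$ is defined. Let $\uu^*\in U_{ad}$ satisfy \eqref{eq:first}, let $\uu_h^*$ be a discrete local solution, and assume one of the following:
\begin{enumerate}
\item[\rm(i)] \eqref{eq:second} holds and $|\uu_h^*-\uu^*|\le\delta$, with $\delta$ as in Lemma~\ref{lem:growth};
\item[\rm(ii)] \eqref{eq:secondtau} holds, $\uu_h^*-\uu^*\in\mathbf{C}^\tau$, and $|\uu_h^*-\uu^*|\le\nu/(2C_L)$.
\end{enumerate}
Then
\[
|\uu^*-\uu_h^*|+\|\by^*-\by_h^*\|_\V+\|\bp^*-\bp_h^*\|_\V\lesssim\cE_{ocp}.
\]
\end{theorem}

\begin{proof}
Inequality \eqref{eq:key} holds in case (i) by Lemma~\ref{lem:growth}. It holds in case (ii) with $c=\nu/2$, because, with $\vv:=\uu_h^*-\uu^*$, the mean value theorem gives $j'(\uu_h^*)\vv\ge j'(\uu^*)\vv+(\nu-C_L|\vv|)|\vv|^2\ge\frac\nu2|\vv|^2$.

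The residuals $G_{st}:=F-A(\uu_h^*)\by_h^*$ and $G_{adj}:=L(\by_h^*)-A(\uu_h^*)\bp_h^*$ vanish on $\V_h$ and are the functionals of Lemma~\ref{lem:residual} for the two pairs $(\bg,\bq)$ above. Hence $\|G_{st}\|_{\V'}+\|G_{adj}\|_{\V'}\lesssim\cE_{ocp}$. In terms of the continuous solution operator $R=R_0$,
\[
\by_h^*=R(\uu_h^*)(F-G_{st}),\qquad \bp_h^*=R(\uu_h^*)\big(L(\by_h^*)-G_{adj}\big).
\]
Compare these with $\cS\uu=R(\uu)F$ and then with $\cP\uu=R(\uu)L(\cS\uu)$. Since $R$ is bounded and Lipschitz and $L$ is Lipschitz, we obtain
\begin{equation}\label{eq:perturbation}
\|\cS\uu-\by_h^*\|_\V+\|\cP\uu-\bp_h^*\|_\V\lesssim|\uu-\uu_h^*|+\cE_{ocp}\qquad\forall\uu\in U_{ad}.
\end{equation}
For $\uu=\uu_h^*$, this and \eqref{eq:gradj} give $|\nabla(j-j_h)(\uu_h^*)|\lesssim\cE_{ocp}$, so that $|\uu^*-\uu_h^*|\lesssim\cE_{ocp}$ by \eqref{eq:key}. Taking $\uu=\uu^*$ in \eqref{eq:perturbation} bounds the other two errors.
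\end{proof}

\end{document}
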